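\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\pref}{\pi^{\mathrm{ref}}}
\newcommand{\Gap}{\mathrm{DualGap}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Self-Play Imitation is a Proximal Step on Its Own Gap:\\
A Short Proof of the Duality Gap Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
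\maketitle

\begin{abstract}
Li, Zhang, Bansal and Zhang model self-play finetuning as a game between a policy
and a reward. Their main theorem bounds the duality gap after $K$ rounds by
$\mathcal{O}((D+B)\Rm^2/\sqrt K)$. We give a self-contained proof in three
displayed formulas. A whole round of the algorithm is one proximal step on a
function whose time average is the gap, so it is enough to combine the optimality
condition of that step with $e^{-t}\ge 1-t$. The proof uses no regret theorem, no
strong convexity, and neither Pinsker's inequality nor Hoeffding's lemma. It gives
an explicit bound for all step sizes. The $\mathcal{O}$-form follows under three
conventions on the constants that the original proof uses tacitly, and we show by
examples that it is false if any one of them is dropped.
\end{abstract}

\section{Introduction}
Self-play finetuning trains a language model to prefer expert responses to its own
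earlier ones \citep{chen2024}. \citet{li2026} interpret this procedure as
adversarial imitation, in which a reward player separates the model from the
expert and a policy player follows the reward. Their Theorem~4.4 says that the
averaged iterates approach equilibrium at rate $1/\sqrt K$.

Their proof splits the duality gap into two regrets. The reward player's regret is
quoted from the theory of online mirror descent. The policy player's regret goes
through a descent lemma, the inequalities of H\"older and Pinsker, and an estimate
for a cumulant generating function. Textbook results shorten this argument, but
they still call for one regret analysis per player. We therefore ask:
\begin{center}\textit{
Can the duality gap be read off directly from the update rule?}
\end{center}
It can, once each policy is paired with the reward of the \emph{previous} round.
The paper makes two contributions.
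\begin{itemize}
\item We prove the duality gap bound from one optimality condition and one
tangent-line inequality (Theorem~\ref{thm:main}). The algorithm, the gap and the
prescribed step sizes are those of \citet{li2026}. The complete proof is
Appendix~\ref{app:main}, and it quotes no lemma.
\item We settle how the constants must be read. The original proof treats $D$ and
$B$ as radii about the initial iterates and absorbs an additive $1/\sqrt K$,
although the printed hypotheses do not say so. Without these conventions the bound
fails by a factor of order $\sqrt K$ (Proposition~\ref{prop:needed}), so no proof
can omit them.
\end{itemize}

\section{Related Works}
The ingredients of our proof are classical, and we credit them here. What we add
is their arrangement, together with the counterexamples.

\medskip\noindent\textbf{Imitation as a Game.}
\citet{syed2007} solve apprenticeship learning by multiplicative weights, and
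\citet{ho2016} develop adversarial imitation with a regularized reward.
\citet{li2026} bring this view to self-play finetuning, taking their policy
descent lemma from \citet{cai2020}.

\medskip\noindent\textbf{No-Regret Dynamics.}
The shortest earlier route to the theorem that we know has three parts. One
converts regret to a duality gap, bounds the regret of exponential weights
\citep[for both, see][]{freund1999}, and bounds the regret of \emph{prescient}
mirror descent, which sees the current loss before moving
\citep{wang2021,orabona}. For alternating mirror descent, \citet{wibisono2022} and
\citet{nan2026} obtain faster rates with other step sizes and with smoothness
assumptions on the conjugate regularizers. The regret decomposition of
\citet{nan2026} is close to our argument in that it treats both players at once.
It works in dual coordinates and requires Legendre regularizers.

\medskip\noindent\textbf{Proximal Steps and Stability.}
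Our function $g_k$ is the gap function of \citet{nikaido1955}. Proximal steps on
the joint strategy space appear in \citet{flam1997} and \citet{nemirovski2004},
and the three-point identity that we expand is due to \citet{chen1993}. Comparing
a learner with its next iterate goes back at least to \citet{kalai2005}. The
observation that exponential weights can reduce each probability only by a small
fraction underlies the shrinking dartboard of \citet{geulen2010}, and
\citet{abernethy2019} derive regret bounds from multiplicative stability of this
kind.

\section{Preliminaries}
A context $x\in\mathcal X$ is drawn from $\rho$, and a policy $\pi(\cdot|x)$ is a
distribution on a countable response set $\mathcal Y$. Write
$\la r,\pi\ra=\mathbb E_{x\sim\rho}\sum_y r(x,y)\pi(y|x)$. The divergence $\KL$ is
also averaged over $\rho$. We are given a policy class $\Pi$ containing the expert
$\pi^\star$ and the reference policy $\pref$, and a reward class $\cR$ containing
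the ground-truth reward $r^\star$. With the identity link, the payoff is
\[
J(\pi,r)=\la r,\pi^\star-\pi\ra .
\]

\noindent\textbf{Self-play imitation.}
For a differentiable convex function $f$, let
$D_f(r,s)=f(r)-f(s)-f'(s)[r-s]\ge0$. Fix $\beta,\zeta>0$. Starting from
$\pi^1=\pref$ and any $r^0\in\cR$, Algorithm~1 of \citet{li2026} computes, for
$k=1,\dots,K$,
\begin{align}
r^k&\in\argmax_{r\in\cR}\ J(\pi^k,r)-\zeta D_f(r,r^{k-1}),\label{eq:r}\\
\pi^{k+1}&=\argmax_{\pi}\ \la r^k,\pi\ra-\beta\KL(\pi\|\pi^k),
\quad\text{that is,}\quad \pi^{k+1}\propto\pi^k e^{r^k/\beta}.\label{eq:pi}
\end{align}
As in their theorem (see their Remark~4.7), the convex reward regularizer is
imposed as a constraint and is included in $\cR$, as is the bound on the rewards.
We record this setting.

\begin{assumption}[Reward class]\label{ass}
The class $\cR$ is convex, its members take values in $[-\Rm,\Rm]$, and the
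maximum in \eqref{eq:r} is attained.
\end{assumption}

\noindent\textbf{Constants.}
\citet{li2026} choose
\begin{equation}\label{eq:tuning}
D=\max_{\pi\in\Pi}\KL(\pi^\star\|\pi),\qquad
B=\max_{r\in\cR}\frac{D_f(r^\star,r)}{\Rm^2},\qquad
\beta=\frac{\sqrt K}{D},\qquad \zeta=\frac{\sqrt K}{B\Rm^2}.
\end{equation}
We also use the radii of the two classes about the initial iterates,
\[
D_0=\sup_{\pi\in\Pi}\KL(\pi\|\pref),\qquad
B_0=\sup_{r\in\cR}\frac{D_f(r,r^0)}{\Rm^2}.
\]

\section{Proximal View}
\subsection{A Single-Step Formulation}\label{sec:step}
For pairs $z=(\pi,r)$ and $z'=(\pi',r')$, set
\[
g_k(z)=J(\pi^k,r)-J(\pi,r^k),\qquad
V(z,z')=\beta\KL(\pi\|\pi')+\zeta D_f(r,r')\ge0,
\]
and let $z^k=(\pi^k,r^{k-1})$ be the state at the start of round $k$. Up to a
constant, the objectives in \eqref{eq:r} and \eqref{eq:pi} add up to
$g_k(z)-V(z,z^k)$. Hence
\begin{equation}\label{eq:joint}
z^{k+1}\in\argmax_z\ g_k(z)-V(z,z^k).
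\end{equation}
Here $r^k$ is held fixed inside $g_k$, so \eqref{eq:joint} is a property of the
iterates and not a new algorithm.

\subsection{The Duality Gap Bound}
\begin{definition}
With $\bar\pi=\frac1K\sum_{k=1}^K\pi^k$ and $\bar r=\frac1K\sum_{k=1}^K r^k$, let
\[
\Gap=\sup_{r\in\cR}J(\bar\pi,r)-\inf_{\pi\in\Pi}J(\pi,\bar r).
\]
\end{definition}

Since $J$ is affine in each argument, $\Gap$ is the supremum of
$\frac1K\sum_k g_k$ over $\Pi\times\cR$. By \eqref{eq:joint}, $g_k(z)$ can exceed
$g_k(z^{k+1})$ only by a telescoping term. Moreover $g_k(z^{k+1})$ is the reward
gained in one policy update, which is small. This gives the theorem, proved in
Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $K\ge1$ and $\beta,\zeta>0$, every policy
$\pi$ and every $r\in\cR$,
\begin{equation}\label{eq:master}
J(\bar\pi,r)-J(\pi,\bar r)\le
\frac{\beta\KL(\pi\|\pref)+\zeta D_f(r,r^0)}{K}+\frac{4\Rm^2}{\beta}.
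\end{equation}
In particular, for any $D,B>0$, the step sizes in \eqref{eq:tuning} give
\begin{equation}\label{eq:tuned}
\Gap\le\frac{D_0/D+B_0/B+4D\Rm^2}{\sqrt K}.
\end{equation}
Consequently,
\[
\Gap\le\frac{6(D+B)\Rm^2}{\sqrt K}
\]
under the conventions
\[
\textup{(C1)}\ \ D_0\le D,\qquad
\textup{(C2)}\ \ B_0\le B,\qquad
\textup{(C3)}\ \ (D+B)\Rm^2\ge1 .
\]
If these hold up to constant factors, only the constant $6$ changes.
\end{theorem}

\begin{remark}
The last bound is Theorem~4.4 of \citet{li2026}, whose proof relies on all three
conventions. It uses (C1) to bound a telescoping sum by $D$ for an arbitrary
comparator $\pi\in\Pi$. It uses (C2) in its Lemma~B.2, where $B\Rm^2$ serves as
the radius for mirror descent. It uses $D\Rm^2=\Omega(1)$, which gives (C3) up to
a constant, to absorb $\beta D=\sqrt K$ into $\mathcal O(D\Rm^2\sqrt K)$.
\end{remark}

\begin{remark}
Inequality \eqref{eq:tuned} needs none of the conventions. With the constants
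exactly as in \eqref{eq:tuning}, it gives the rate $\mathcal O(1/\sqrt K)$ on every
fixed instance with finite $D_0$ and $B_0$. For
$D_f(r,s)=\frac12\|r-s\|^2$, which \citet{li2026} use in practice, the triangle
inequality through $r^\star$ gives $B_0\le4B$.
\end{remark}

None of the conventions can be removed, as we prove in Appendix~\ref{app:needed}.

\begin{proposition}\label{prop:needed}
Take $D,B,\beta,\zeta$ exactly as in \eqref{eq:tuning}. For every $K\ge64$ and each
of \textup{(C1)--(C3)}, there is an instance that satisfies Assumption~\ref{ass}
and the other two conventions, and has
\[
\Gap\ge(D+B)\Rm^2/32 .
\]
It has one context, two responses, a reference policy of full support, and a
convex class $\Pi$ containing all the policy iterates.
\end{proposition}

\section{Conclusion}
A round of self-play imitation is a proximal step on the gap function. Its
optimality condition accounts for both players, and the single remaining term is
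controlled by $e^{-t}\ge1-t$. This proves the bound of \citet{li2026} with explicit
constants and without a regret analysis of either player.

\section*{Limitations}
The brevity costs a numerical factor: Hoeffding's lemma would replace the $4$ in
\eqref{eq:master} by $1/2$. Like the original theorem, ours concerns exact updates,
averaged iterates, the identity link and a regularizer imposed as a constraint.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix $z=(\pi,r)$ and recall $g_k$, $V$ and $z^k$ from Section~\ref{sec:step}. We may
assume $\KL(\pi\|\pref)<\infty$. All terms below are then finite, because
$\log(\pi^{k+1}/\pi^k)$ is bounded on the support of $\pref$.

Expanding the definition of $V$ and using the optimality of $z^{k+1}$ gives
\begin{align}
&V(z,z^k)-V(z,z^{k+1})-V(z^{k+1},z^k)\notag\\
&\qquad=\Big\la\beta\log\frac{\pi^{k+1}}{\pi^k},\,\pi-\pi^{k+1}\Big\ra
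+\zeta\big(f'(r^k)-f'(r^{k-1})\big)[r-r^k]\notag\\
&\qquad\ge\la r^k,\pi-\pi^{k+1}\ra+\la r-r^k,\pi^\star-\pi^k\ra
\;=\;g_k(z)-g_k(z^{k+1}).\label{eq:opt}
\end{align}
In the inequality, the first terms are equal because
$\beta\log(\pi^{k+1}/\pi^k)-r^k$ depends only on $x$. The comparison of the second
terms says that the objective in \eqref{eq:r} has nonpositive derivative at its
maximizer $r^k$ in the feasible direction $r-r^k$.

Next let $\ell=\Rm-r^k\in[0,2\Rm]$. The policy $\pi^{k+1}$ is $\pi^ke^{-\ell/\beta}$
divided by a normalizer that is at most $1$. Thus
$\pi^{k+1}\ge\pi^k(1-\ell/\beta)$ pointwise, and
\begin{equation}\label{eq:gain}
g_k(z^{k+1})=\la\ell,\pi^k-\pi^{k+1}\ra
\le\frac{\la\ell^2,\pi^k\ra}{\beta}\le\frac{4\Rm^2}{\beta}.
\end{equation}

Insert \eqref{eq:gain} into \eqref{eq:opt}, average over $k$, and use $V\ge0$:
\[
J(\bar\pi,r)-J(\pi,\bar r)=\frac1K\sum_{k=1}^K g_k(z)
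\le\frac{V(z,z^1)}{K}+\frac{4\Rm^2}{\beta}.
\]
This is \eqref{eq:master}. Substituting the step sizes and taking the supremum over
$\Pi\times\cR$ gives \eqref{eq:tuned}. Under (C1)--(C3), its numerator is at most
$2+4D\Rm^2\le6(D+B)\Rm^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:needed}}\label{app:needed}
These examples play no part in the proof of Theorem~\ref{thm:main}.

\begin{proof}
Take one context and responses $\{0,1\}$. Identify a policy with its probability
$p$ of response $1$, and let $t$ denote the reward equal to $0$ on response $0$ and
to $t$ on response $1$. Write $a$ for the expert, $p_k,t_k$ for the iterates, and
$\kl$ for the binary KL divergence. Then $J(p,t)=t(a-p)$, and \eqref{eq:pi} gives
\begin{equation}\label{eq:odds}
\frac{p_k}{1-p_k}=\frac{p_1}{1-p_1}\exp\Big(\frac{D}{\sqrt K}\sum_{j=1}^{k-1}t_j\Big).
\end{equation}
In every example $t_k\ge0$, so $p_k\ge p_1$.

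\medskip\noindent\textbf{Without (C1).}
Let $a=1/\sqrt K\le1/8$ and $p_1=e^{-\sqrt K}\le a$. Take $\Pi=[p_1,1/2]$,
$\cR=[0,1]$, $\Rm=1$, $f(t)=t^2/2$ and $r^\star=t_0=0$. Then $B=B_0=1/2$ and
$\zeta=2\sqrt K$. By convexity, $D$ is the larger of $\kl(a,1/2)\le\log2$ and
$\kl(a,p_1)$. With $H$ the binary entropy in nats,
\[
\tfrac12\le1-H(a)\le\kl(a,p_1)\le a\log(1/p_1)=1 .
\]
So $1/2\le D\le1$, and (C2) and (C3) hold.

The iterate $t_k$ is the projection of $t_{k-1}+(a-p_k)/(2\sqrt K)$ onto $[0,1]$,
so $t_k\le k/(2K)\le1/2$. Since $\sqrt K\ge8$, \eqref{eq:odds} yields
$p_k\le2e^{-\sqrt K/2}\le a/2$ for $k\le K+1$. Each step therefore raises $t_k$ by
at least $1/(4K)$, and $\bar t\ge1/8$. Hence
\[
\Gap\ge J(\bar p,0)-J(\tfrac12,\bar t)=\bar t\,(\tfrac12-a)
\ge\tfrac3{64}\ge(D+B)\Rm^2/32 .
\]

\medskip\noindent\textbf{Setup for the other two cases.}
Let $a=1/2$, $p_1=1/4$ and $\Pi=[1/4,1/2]$. Then
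$D=D_0=\frac12\log\frac43\in(0.14,0.15)$, so (C1) holds. Suppose that $\Rm\in\cR$
and that $t_k\le1/\sqrt K$ for all $k\le K$. The odds in \eqref{eq:odds} are then at
most $e^D/3<1/2$, so $p_k\le1/3$ for $k\le K+1$, and
\[
\Gap\ge J(\bar p,\Rm)-J(a,\bar t)=\Rm(\tfrac12-\bar p)\ge\Rm/6 .
\]
This is at least $(D+B)\Rm^2/32$ whenever $B\le1$ and $\Rm\le1$. It remains to
choose reward classes with these properties.

\medskip\noindent\textbf{Without (C2).}
Let $\epsilon=e^{-\sqrt K}/\sqrt K$. Take $\cR=[\epsilon,1]$, $\Rm=1$,
$f(t)=t\log t$ and $r^\star=t_0=\epsilon$. Then
$B=D_f(\epsilon,1)=1-\epsilon+\epsilon\log\epsilon\in(0.99,1)$, so (C3) holds and
$\zeta\ge\sqrt K$. The iterate $t_k$ is the projection of
$t_{k-1}e^{(a-p_k)/\zeta}$ onto $[\epsilon,1]$. Hence
$t_k\le\epsilon e^{k/\sqrt K}\le1/\sqrt K$.

\medskip\noindent\textbf{Without (C3).}
Take $\Rm=1/\sqrt K$, $\cR=[0,\Rm]$, $f(t)=t^2/2$ and $r^\star=t_0=0$. Then
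$B=B_0=1/2$, so (C2) holds, and $t_k\le1/\sqrt K$ because $t_k\in\cR$.
\end{proof}

\end{document}
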